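# Embeddings into Hilbert space by convex processes

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $X$ and $Z$ be real Banach spaces. A closed convex process from $X$ to $Z$ is a set-valued mapping $A$ whose graph is a nonempty closed convex cone in $X\times Z$ (Rockafellar [15]). Nozawa [11] studied programming problems of the type

$$\text{Find } \inf\{f(x);\ x\in P,\ Ax\cap Q\neq\emptyset\},$$

in which such a process replaces a continuous linear mapping. To verify the closedness hypothesis of his duality theorem, he introduced in [11; Theorem 2, (3.2)] a substitute for the continuity of $A$. For Banach spaces it reads:

(1.1) $A$ is upper semicontinuous and compact valued with respect to the norm topologies.

We call $A$ a *convex embedding* if both $A$ and $A^{-1}$ satisfy (1.1) and $\operatorname{dom}A$ has an interior point. Such a process serves as a change of variables in programming problems. Let $P\subset\operatorname{dom}A$ be closed and convex, let $f$ be a lower semicontinuous convex function on $P$, and put $F(z)=\inf\{f(x);\ x\in P,\ z\in Ax\}$. Both $A$ and $A^{-1}$ send closed sets to closed sets and compact sets to compact sets. Hence $F$ is lower semicontinuous and convex, and the problems of minimizing $f$ and $F$ have the same value. If one of them is solvable, or has only relatively compact minimizing sequences, then the same is true of the other.

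It is therefore natural to ask which Banach spaces admit a convex embedding into Hilbert space. A linear mapping is a convex embedding only when it is an isomorphic embedding, and in that case the answer is classical. For a real square matrix $T=(t_{ij})$, let $\|T\|$ be its norm on Euclidean space and let $\|T\|_r$ be the norm of $(|t_{ij}|)$. Consider the inequality

$$\sum_i\Big\|\sum_j t_{ij}x_j\Big\|^2\le C^2\sum_j\|x_j\|^2. \tag{1.2}$$

THEOREM 0 (Lindenstrauss–Pełczyński [8], Kwapień [7]). *$X$ is isomorphic to a Hilbert space if and only if there is a constant $C$ such that* (1.2) *holds for all $x_j\in X$ and all $T$ with $\|T\|\le1$.*

Two later developments are close to our subject. Pisier [14] examined (1.2) for matrices with a bound on $\|T\|_r$, and related it to subspaces of quotients of complex interpolation spaces. Kalton and Ostrovskii [6] described the Kadets distance between Banach spaces by homogeneous mappings which are additive up to a small error, and showed that this distance varies continuously along complex interpolation scales. A convex embedding leads to a mapping whose error of additivity is compact rather than small. As far as we know, the question above has not been considered.

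In § 2 we answer it for an arbitrary infinite dimensional Banach space $X$. A convex embedding of $X$ into $\ell_2$ exists if and only if the following two conditions hold.

(1.3) *$X$ is isomorphic to a subspace of an $\ell_2$-sum of finite dimensional spaces.*

(1.4) *There is a constant $C$ with the following property: for every $R\geq 1$ there is a subspace $X_R$ of finite codimension such that* (1.2) *holds for all $x_j\in X_R$ and all $T$ with $\|T\|\le1$ and $\|T\|_r\le R$.*

In § 3 we assume that $X$ has an unconditional basis. Then (1.4) can be replaced by the condition that $X$ is asymptotically Hilbertian, and the embedding can be chosen so that its range also has an interior point. It follows that some spaces not isomorphic to a Hilbert space, including one without the approximation property, have convex embeddings into $\ell_2$. In particular, a process satisfying (1.1) whose domain has an interior point need not be a compact perturbation of a linear mapping.

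## § 2. An embedding theorem

All subspaces are closed. If $Y=(\sum F_k)_2$ is an $\ell_2$-sum of finite dimensional spaces, for example $\ell_2$ itself, then $\Pi_n$ denotes the projection onto the first $n$ summands. A bounded subset of $Y$ is relatively compact if and only if $\|(I-\Pi_n)y\|\to0$ uniformly on it.

As in [11], empty values are allowed in (1.1). Thus a closed convex process $A$ satisfies (1.1) if and only if $\{z_n\}$ is relatively compact whenever $\{x_n\}$ converges and $z_n\in Ax_n$.

DEFINITION 1. A mapping $\varphi\colon X\to Z$ is homogeneous if $\varphi(tx)=t\varphi(x)$ for all real $t$. For such a mapping we put $\|\varphi\|=\sup\{\|\varphi(x)\|;\ \|x\|\le1\}$ and

$$D(\varphi)=\operatorname{cl}\Big\{\sum\varphi(x_i);\ \sum x_i=0,\ \sum\|x_i\|\le1\Big\},\qquad \delta(\varphi)=\sup\{\|z\|;\ z\in D(\varphi)\},$$

the sums being finite. We say that $\varphi$ is *admissible* if $\|\varphi\|<\infty$, $D(\varphi)$ is compact, and every bounded sequence whose image is relatively compact is itself relatively compact.

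The set $D(\varphi)$ is convex and symmetric, and for $x=\sum x_i$ we have

$$\varphi(x)-\sum\varphi(x_i)\in\Big(\|x\|+\sum\|x_i\|\Big)D(\varphi). \tag{2.1}$$

Homogeneous mappings with $\delta(\varphi)<\infty$ are familiar from the theory of twisted sums; see [1].

LEMMA 1. (1) *If $X$ has a convex embedding into $Z$, then there is an admissible mapping from $X$ to $Z$.*

(2) *If $\varphi\colon X\to Z$ is admissible, then there is a convex embedding $A$ of $\mathbb R\times X$ into $\mathbb R\times Z$ such that $\operatorname{dom}A=\{(t,x);\ \|x\|\le t\}$ and $(t,\varphi(x))\in A(t,x)$ on this set.*

PROOF. (1) Let $A$ be a convex embedding and let $e$ be an interior point of $\operatorname{dom}A$. By (1.1) there is $r>0$ such that the closed ball with center $e$ and radius $r$ lies in $\operatorname{dom}A$ and has bounded image. For $\|x\|=r$ choose $a(x)\in A(e+x)$ and put $\varphi(x)=(a(x)-a(-x))/2$. This extends to a homogeneous mapping with $\|\varphi\|<\infty$.

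Let $\|x_i\|=r$, $t_i\ge0$, $\sum t_i=1$ and $\sum t_ix_i=0$. Then $\sum t_ia(x_i)$ and $\sum t_ia(-x_i)$ both lie in $Ae$. Hence $D(\varphi)\subset(Ae-Ae)/2r$, and $D(\varphi)$ is compact.

Suppose that $\|x_n\|=r$ and $\{\varphi(x_n)\}$ is relatively compact. Since

$$a(x_n)=\varphi(x_n)+\tfrac12\big(a(x_n)+a(-x_n)\big)\in\varphi(x_n)+Ae,$$

the sequence $\{a(x_n)\}$ is relatively compact. By (1.1) for $A^{-1}$, so is $\{e+x_n\}$. The case of a general bounded sequence follows by homogeneity.

(2) Put $D=D(\varphi)$, and let $K$ be the closed convex hull of $\{(x,\varphi(x));\ \|x\|\le1\}$. Define $A$ by

$$\operatorname{graph}A=\{((t,tx),(t,tz));\ t\ge0,\ (x,z)\in K\}.$$

This is a closed convex cone because $K$ is bounded, and $A$ has the stated domain. Let $(x,z)\in K$ be the limit of points $(x_n,z_n)$ of the convex hull. By (2.1),

$$z_n-\varphi(x_n)\in2D,\qquad \varphi(x_n)-\varphi(x)-\varphi(x_n-x)\in4D.$$

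Since $\varphi(x_n-x)\to0$, we get $z-\varphi(x)\in6D$.

Now let $(t_n,z_n)\in A(t_n,x_n)$, so that $\|x_n\|\le t_n$ and $z_n-\varphi(x_n)\in6t_nD$. If $(t_n,x_n)\to(t,x)$, then $\varphi(x_n)-\varphi(x)-\varphi(x_n-x)$ stays in a fixed multiple of $D$. Thus $\{\varphi(x_n)\}$ and $\{z_n\}$ are relatively compact. If instead $\{(t_n,z_n)\}$ converges, then $\{x_n\}$ is bounded and $\{\varphi(x_n)\}$ is relatively compact, so that $\{x_n\}$ is relatively compact. Therefore $A$ and $A^{-1}$ satisfy (1.1). ∎

Our main result is

THEOREM 1. *An infinite dimensional Banach space $X$ has a convex embedding into $\ell_2$ if and only if it satisfies* (1.3) *and* (1.4).

The sufficiency rests on the following counterpart of Theorem 0. Its proof begins with the separation argument underlying that theorem. The additional difficulty is that this argument gives no bound on $\|T\|_r$.

LEMMA 2. *For $C\ge1$ and $\varepsilon>0$ there is a number $R$ with the following property. Let $F$ be a Banach space in which* (1.2) *holds for all $T$ with $\|T\|\le1$ and $\|T\|_r\le R$. Then there is a homogeneous mapping $\psi$ from $F$ into a Hilbert space such that*

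$$\|x\|\le\|\psi(x)\|\le2C\|x\|\quad(x\in F),\qquad\delta(\psi)\le\varepsilon.$$

PROOF. Put $\eta=1/(16C^2)$ and $\beta=2+\varepsilon^{-2}$. Choose $m$ with $(1-\eta/\beta)^m\le1/(4C)$, and put $R=4C\,2^m$.

Let $S$ contain exactly one vector from each pair $\pm x$ of unit vectors of $F$. It suffices to find a positive semidefinite kernel $g$ on $S$ such that $1\le g(x,x)\le4C^2$ and

$$\sum_{i,k} a_ia_kg(x_i,x_k)\le\varepsilon^2\|a\|_1^2\quad\text{whenever}\quad\sum_i a_ix_i=0.$$

Indeed, we can then write $g(x,x')=\langle\psi(x),\psi(x')\rangle$ and extend $\psi$ homogeneously. By Tychonoff's theorem we need only consider finitely many points $x_1,\dots,x_N$ and finitely many relations $a^1,\dots,a^L$ among them.

Suppose that no suitable matrix $g$ exists. The convex cone

$$\{((-g_{ii})_i,\ (g_{ii})_i,\ (\langle ga^l,a^l\rangle)_l);\ g\succeq0\}+\mathbb R_+^{2N+L}$$

is closed, since a bound on the diagonal bounds $g$. It does not contain the point $((-1)_i,(4C^2)_i,(\varepsilon^2\|a^l\|_1^2)_l)$. Separation gives $\lambda_i,\mu_i,\nu_l\ge0$ such that the matrix $G=\sum\nu_l\,a^l(a^l)^{\mathsf T}$ satisfies

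$$\operatorname{diag}\lambda\preceq\operatorname{diag}\mu+G,\qquad 4C^2\sum_i\mu_i+\varepsilon^2\sum_{i,k}|G_{ik}|<\sum_i\lambda_i=1. \tag{2.2}$$

Moreover $G\succeq0$ and $\sum_kG_{ik}x_k=0$ for each $i$.

Put $\rho_i=\lambda_i+\mu_i+\varepsilon^2\sum_k|G_{ik}|$, and discard the indices with $\rho_i=0$. Define

$$\Lambda=\operatorname{diag}(\lambda_i/\rho_i),\qquad M=\operatorname{diag}(\mu_i/\rho_i)+\eta I,\qquad \hat G=(G_{ik}/\sqrt{\rho_i\rho_k}).$$

We let matrices act on $F$-valued vectors, which carry the norm of the $\ell_2$-sum. For $\xi=(\sqrt{\rho_i}\,x_i)_i$ we have $\hat G\xi=0$, and (2.2) gives

$$\|\Lambda^{1/2}\xi\|=1,\qquad\|\xi\|^2\le2,\qquad\|M^{1/2}\xi\|^2\le\frac1{4C^2}+2\eta=\frac{3}{8C^2}.$$

Schur's test with the vector $(\sqrt{\rho_i})$ shows that $\|\hat G\|_r\le\varepsilon^{-2}$. Hence $B=M+\hat G$ satisfies

$$\Lambda\preceq B,\qquad \eta I\preceq M\preceq B,\qquad \|B\|_r\le\beta,\qquad B\xi=M\xi.$$

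Put $U=I-B/\beta$ and $V=\beta^{-1}\sum_{k=0}^{m-1}U^k$. Then $0\preceq U\preceq(1-\eta/\beta)I$ and $\|U\|_r\le2$. Also $VB=I-U^m$ and $0\preceq V\preceq B^{-1}$. Thus $\xi=VM\xi+U^m\xi$, and so

$$\Lambda^{1/2}\xi=TM^{1/2}\xi+\Lambda^{1/2}U^m\xi,\qquad\text{where } T=\Lambda^{1/2}VM^{1/2}.$$

From $\Lambda\preceq B$, $M\preceq B$ and $V\preceq B^{-1}$ we obtain

$$\|T\|\le\|\Lambda^{1/2}V^{1/2}\|\,\|V^{1/2}M^{1/2}\|\le1.$$

Furthermore $\|T\|_r\le2^m$, $\|4CU^m\|\le1$ and $\|4CU^m\|_r\le R$. So (1.2) applies to both $T$ and $4CU^m$, and yields

$$1\le C\|M^{1/2}\xi\|+\tfrac14\|\xi\|\le\sqrt{3/8}+\sqrt2/4<1,$$

which is absurd. ∎

PROOF OF THEOREM 1. *Necessity.* By Lemma 1 there is an admissible mapping $\varphi\colon X\to\ell_2$. Put $D=D(\varphi)$ and $h(w)=\max\{\langle d,w\rangle;\ d\in D\}$. For each $w\in\ell_2$ there is $y_w\in X^*$ such that

$$|\langle\varphi(x),w\rangle-y_w(x)|\le h(w)\|x\|\qquad(x\in X). \tag{2.3}$$

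To see this, consider the infimum of $\sum(\langle\varphi(x_i),w\rangle+h(w)\|x_i\|)$ over all finite decompositions $x=\sum x_i$. It vanishes at $x=0$ by the definition of $D$, so it is a finite sublinear function of $x$. Any linear functional below it satisfies (2.3), because $\varphi$ is odd.

We claim that there is $c>0$ such that, for every $n$, some subspace $X^{(n)}$ of finite codimension satisfies

$$\|(I-\Pi_n)\varphi(x)\|\ge c\|x\|\qquad(x\in X^{(n)}). \tag{2.4}$$

Suppose not. Then for each $k$ there is $n_k$ such that every subspace of finite codimension contains a unit vector $x$ with $\|(I-\Pi_{n_k})\varphi(x)\|<1/k$. Let $W_k$ be a finite $1/k$-net of the unit ball of $\Pi_{n_k}\ell_2$. Choose such a unit vector $x_k$ which is annihilated by the $y_w$ with $w\in W_k$ and by norming functionals of $x_1,\dots,x_{k-1}$. Then $\|x_k-x_l\|\ge1$ for $k\ne l$.

By (2.3), $\langle\varphi(x_k),w\rangle\le h(w)$ for $w\in W_k$. Therefore

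$$\operatorname{dist}(\Pi_{n_k}\varphi(x_k),\Pi_{n_k}D)=\sup\{\langle\varphi(x_k),w\rangle-h(w);\ w\in\Pi_{n_k}\ell_2,\ \|w\|\le1\}\le\frac{\|\varphi\|+\delta(\varphi)}{k}.$$

Since $\bigcup_n\Pi_nD$ is relatively compact, so is $\{\varphi(x_k)\}$. This contradicts the admissibility of $\varphi$, and the claim is proved.

Given $R$, choose $n$ such that $\varphi'=(I-\Pi_n)\varphi$ has $\delta(\varphi')\le1/R$. For $x_j\in X^{(n)}$, (2.1) and (2.4) give

$$c\,\Big\|\sum_jt_{ij}x_j\Big\|\le\Big\|\sum_jt_{ij}\varphi'(x_j)\Big\|+\frac2R\sum_j|t_{ij}|\,\|x_j\|.$$

Taking the $\ell_2$-norm with respect to $i$, we obtain (1.4) with $C=(\|\varphi\|+2)/c$.

To prove (1.3), choose $m_0<m_1<\cdots$ with $\|(I-\Pi_{m_k})d\|\le c\,2^{-k-3}$ for $d\in D$. Put $Q_k=\Pi_{m_{k+1}}-\Pi_{m_k}$, and let $V_k$ be a finite $1/2$-net of the unit sphere of $Q_k\ell_2$. Define linear mappings $J_k\colon X\to\ell_\infty(V_k)$ by $J_kx=(y_w(x))_{w\in V_k}$. By (2.3),

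$$\tfrac12\|Q_k\varphi(x)\|-c\,2^{-k-3}\|x\|\le\|J_kx\|\le\|Q_k\varphi(x)\|+c\,2^{-k-3}\|x\|.$$

Hence $J=(J_k)_{k\ge0}$ is a bounded linear mapping into $(\sum\ell_\infty(V_k))_2$. By (2.4), $\|Jx\|\ge c\|x\|/4$ on $X^{(m_0)}$. Adding one finite dimensional summand, we obtain (1.3).

*Sufficiency.* Both conditions pass to hyperplanes and are invariant under isomorphisms. By Lemma 1, (2), it is enough to construct an admissible mapping into $\ell_2$ on a subspace $X$ of $Y=(\sum F_k)_2$ which satisfies (1.4).

By Lemma 2 there are subspaces $X\supset X_1\supset X_2\supset\cdots$ of finite codimension in $X$, and homogeneous mappings $\psi_j$ from $X_j$ into Hilbert spaces, such that

$$\|x\|\le\|\psi_j(x)\|\le2C\|x\|,\qquad\delta(\psi_j)\le2^{-j}.$$

We shall join these mappings by a partition of unity which leaves $X$ almost invariant. It is obtained by a standard convexity argument (cf. Kalton [4]).

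Fix $j$. Give the unit balls of $X$ and of the annihilator $X_j^\perp\subset Y^*$ their weak topologies; they are compact because $Y$ is reflexive. On their product consider the functions

$$(x,y)\mapsto y((I-\Pi_n)x),\qquad n=1,2,\dots.$$

These are bilinear forms of finite rank, since $X/X_j$ is finite dimensional, and so they are continuous. They are uniformly bounded and tend to $0$ pointwise, hence weakly in the space of continuous functions. By Mazur's theorem, every tail of this sequence has convex combinations of arbitrarily small uniform norm.

We can therefore choose $0=n_0<n_1<\cdots$ and convex combinations $S_j$ of $\{\Pi_n;\ n_{j-1}<n\le n_j\}$ such that

$$\operatorname{dist}((I-S_j)x,X_j)\le2^{-j}\|x\|\qquad(x\in X,\ j\ge1).$$

Put $T_j=S_{j+1}-S_j$. Then $\operatorname{dist}(T_jx,X_j)<2^{1-j}$ for unit vectors $x\in X$.

Each $T_i$ acts on each $F_k$ as a scalar in $[0,1]$. If $n_{j-1}<k\le n_j$, this scalar vanishes unless $i=j-1$ or $i=j$. For $j\geq2$ these two scalars have sum $1$. Consequently

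$$\sum_{j\ge1}\|T_jx\|^2\le\|x\|^2,\qquad\sum_{j\ge l}\|T_jx\|^2\ge\tfrac12\|(I-\Pi_{n_l})x\|^2\quad(l\ge1). \tag{2.5}$$

Since $T_j$ has finite rank, there is a homogeneous mapping $g_j\colon X\to X_j$ which takes finitely many values on the unit sphere and satisfies

$$\|g_j(x)-T_jx\|\le2^{2-j}\|x\|.$$

The mapping $\varphi_j=\psi_j\circ g_j$ takes its values in a finite dimensional Hilbert space $H_j$. By (2.5), $\varphi=(\varphi_j)_{j\geq 1}$ is a homogeneous mapping into $(\sum H_j)_2$ with $\|\varphi\|<\infty$. We regard this sum as a subspace of $\ell_2$.

Let $\sum x_i=0$ and $\sum\|x_i\|\le1$, and put $v=\sum_ig_j(x_i)$. Then $\|v\|\le2^{2-j}$ and $\sum_i\|g_j(x_i)\|\le3$. By (2.1),

$$\Big\|\sum_i\varphi_j(x_i)\Big\|\le\|\psi_j(v)\|+2^{-j}(\|v\|+3)\le13C\,2^{-j}.$$

Thus $D(\varphi)$ is compact. Finally, (2.5) gives

$$\Big(\sum_{j\ge l}\|\varphi_j(x)\|^2\Big)^{1/2}\ge2^{-1/2}\|(I-\Pi_{n_l})x\|-2^{3-l}\|x\|.$$

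Hence a bounded subset of $X$ with relatively compact image is relatively compact. So $\varphi$ is admissible. ∎

## § 3. Spaces with unconditional bases

Recall that $X$ is *asymptotically Hilbertian* if there is a constant $C$ such that, for every $n$, some subspace of finite codimension has all its $n$-dimensional subspaces $C$-isomorphic to $\ell_2^n$ (see [13]).

By a *lattice* we mean in this section a space $E=\mathbb R^d$ with a norm for which the unit vectors form a $1$-unconditional basis. Its dual $E^*$ is taken with respect to the usual scalar product, and operations on vectors are performed coordinatewise. A lattice is $p$-convex with constant $M$ if

$$\Big\|\Big(\sum|x_j|^p\Big)^{1/p}\Big\|\le M\Big(\sum\|x_j\|^p\Big)^{1/p}$$

for all finite families. We use three known facts.

(i) $E^*$ is $p$-convex with constant $M$ if and only if $E$ is $p'$-concave with constant $M$, where $1/p+1/p'=1$ ([9; Proposition 1.d.4]). For $M=1$ this implies $\|x+x'\|^{p'}\ge\|x\|^{p'}+\|x'\|^{p'}$ when $x,x'\in E$ have disjoint supports.

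(ii) Let $1<p\le2$, and let $E$ and $E^*$ be $p$-convex with constant $M$. Then $E$ has an equivalent lattice norm for which both constants are $1$, the constant of equivalence depending only on $M$ ([9; Proposition 1.d.8] and its proof).

(iii) Every probability vector is a product $xy$ of nonnegative unit vectors $x\in E$ and $y\in E^*$ (Lozanovskii [10]).

THEOREM 2. *For an infinite dimensional Banach space $X$ with an unconditional basis, the following are equivalent.*

(a) *$X$ has a convex embedding into $\ell_2$.*

(b) *$X$ is asymptotically Hilbertian and satisfies* (1.3).

(c) *$X$ is isomorphic to $(\sum E_k)_2$, where $E_k$ and $E_k^*$ are finite dimensional lattices which are $p_k$-convex with constant $1$, with $1<p_k<2$ and $p_k\to2$.*

(d) *$X$ has a convex embedding into $\ell_2$ whose range has an interior point.*

Two lemmas are needed. The first uses stable random variables in the way of Kalton [5]. The point here is that the constant stays bounded as $p\to2$.

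LEMMA 3. *For every $C\ge1$ there is $C'$ such that, for each $p_0\in(1,2)$, some integer $n$ has the following property. Suppose that a lattice $E$ satisfies*

$$C^{-2}\sum_{j=1}^n\|x_j\|^2\le\Big\|\sum_{j=1}^nx_j\Big\|^2\le C^2\sum_{j=1}^n\|x_j\|^2 \tag{3.1}$$

*for all disjointly supported $x_1,\dots,x_n$. Then $E$ has a $C'$-equivalent lattice norm for which $E$ and $E^*$ are $p$-convex with constant $1$, for some $p\in(p_0,2)$.*

PROOF. Put $M=4C^4$ and $n=(k+1)^k$, where $k\ge4$ will be taken large. We first show that any $k$ vectors satisfy

$$\Big\|\Big(\sum_{j=1}^kx_j^2\Big)^{1/2}\Big\|^2\le M\sum_{j=1}^k\|x_j\|^2. \tag{3.2}$$

Let $s=(\sum x_j^2)^{1/2}$. On the support of $s$, let $m_j$ be $|x_j|/s$ rounded down to a multiple of $1/k$. The vector $(m_1,\dots,m_k)$ takes at most $n$ values, each of Euclidean length at least $1-k^{-1/2}\ge1/2$. Let $s_1,\dots,s_n$ be the restrictions of $s$ to its level sets. By (3.1),

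$$\sum_j\|x_j\|^2\ge\sum_j\|m_js\|^2\ge\frac1{4C^2}\sum_l\|s_l\|^2\ge\frac{\|s\|^2}{M},$$

which is (3.2).

Define $r<2$ by $k^{(2-r)/r}=M^2$, so that $r\to2$ as $k\to\infty$. We next show that any number of vectors satisfy

$$\Big\|\Big(\sum x_j^2\Big)^{1/2}\Big\|\le M\Big(\sum\|x_j\|^r\Big)^{1/r}. \tag{3.3}$$

We may assume that the family is finite, that $\sum\|x_j\|^r=1$, and that the norms decrease. Then $\|x_j\|^r\le1/j$. On the group $I_l=\{j;\ k^l\le j<k^{l+1}\}$ we therefore have $\|x_j\|^{2-r}\le M^{-2l}$. Use (3.2) to split off the groups one after another, and then $l+1$ times within $I_l$. This gives

$$\Big\|\Big(\sum x_j^2\Big)^{1/2}\Big\|^2\le\sum_{l\ge0}M^{2l+2}\sum_{j\in I_l}\|x_j\|^2\le M^2,$$

and (3.3) follows.

Assume $r>3/2$ and put $p=2r-2$, so that $1<p<r$. Let $(\lambda_i)$ be a finite probability vector. Let $\tau_1<\tau_2<\cdots$ be the arrival times of a Poisson process of rate $1$. Let $i_1,i_2,\dots$ be random indices with law $(\lambda_i)$, independent of each other and of the process.

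For $a_i\ge0$ and $q>p$, the variable $\sum_j\tau_j^{-q/p}a_{i_j}^q$ has Laplace transform $\exp(-\Gamma(1-p/q)\,t^{p/q}\sum\lambda_ia_i^p)$. A positive variable with Laplace transform $\exp(-t^\alpha)$ has moment $\Gamma(1-\gamma/\alpha)/\Gamma(1-\gamma)$ of order $\gamma<\alpha$. Hence

$$\mathbb E\Big(\sum_j\tau_j^{-q/p}a_{i_j}^q\Big)^{1/q}=\kappa_q\Big(\sum_i\lambda_ia_i^p\Big)^{1/p},\qquad\kappa_q=\frac{\Gamma(1-p/q)^{1/p}\,\Gamma(1-1/p)}{\Gamma(1-1/q)}. \tag{3.4}$$

Let $x_i$ be unit vectors of $E$. Apply (3.4) with $q=2$ in each coordinate, then (3.3), and then (3.4) with $q=r$. We obtain

$$\kappa_2\Big\|\Big(\sum\lambda_i|x_i|^p\Big)^{1/p}\Big\|\le\mathbb E\Big\|\Big(\sum_j\tau_j^{-2/p}x_{i_j}^2\Big)^{1/2}\Big\|\le M\,\mathbb E\Big(\sum_j\tau_j^{-r/p}\Big)^{1/r}=M\kappa_r.$$

Since $1-p/r=(2-r)/r$ and $1-p/2=2-r$, we have $\kappa_r/\kappa_2\to\sqrt2$ as $r\to2$. For large $k$, therefore, $p>p_0$ and $E$ is $p$-convex with constant $2M$.

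Condition (3.1) passes to $E^*$ by duality, so the same conclusion holds for $E^*$. It remains to apply (ii). ∎

The mapping in the next lemma is the generalized Mazur map of Odell and Schlumprecht [12]. Estimates of this kind were obtained in [6] by complex interpolation; we give a direct proof.

LEMMA 4. *Let $1<p<2$, and let the lattices $E=\mathbb R^d$ and $E^*$ be $p$-convex with constant $1$. Then there is a homogeneous mapping $\chi$ of $\ell_2^d$ onto $E$ such that $\|\chi(z)\|=\|z\|_2$ and $\delta(\chi)\le4(1/p-1/2)$.*

PROOF. Put $\varepsilon=1/p-1/2$. Call $(x,y,z)$ a *triple* if $x$, $y$, $z$ are unit vectors of $E$, $E^*$, $\ell_2^d$ with the same support and the same signs, and $xy=z^2$.

If $x\in E$ and $y\in E^*$ are unit vectors with $\langle x,y\rangle=1$, then $xy\geq 0$, and their supports coincide by (i). Hence every unit vector of $E$ or of $E^*$ belongs to a triple. By (iii), so does every unit vector $z$ of $\ell_2^d$.

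Moreover $z$ determines $x$. Indeed, by Jensen's inequality, $|x|$ maximizes the strictly concave function $\sum z_i^2\log v_i$ among the positive vectors $v$ on the support of $z$ with $\|v\|\le1$. Put $\chi(z)=x$ and extend $\chi$ homogeneously. This mapping is onto and preserves the norm.

Fix a triple $(x,y,z)$ and a unit vector $v\in E$. For $0\le t\le1$ the vector $((1-t)|x|^p+t|v|^p)^{1/p}$ has norm at most $1$. Pairing it with $|y|$ and differentiating at $t=0$, we get

$$\sum_{z_i\ne0}z_i^2\,|v_i/x_i|^p\le1. \tag{3.5}$$

The same holds with $y$ and $E^*$ in place of $x$ and $E$.

On the support of $z$ write $x=ze^{\omega}$ and $y=ze^{-\omega}$. Let $s$ be a probability vector carried by this support, and take a triple $(\sqrt s\,e^{\sigma},\sqrt s\,e^{-\sigma},\sqrt s)$. Jensen's inequality and the two forms of (3.5) give

$$\sum s_i\log\Big[\frac{z_i^2}{s_i}\Big(\frac{\sqrt{s_i}}{|z_i|}\,e^{\pm(\sigma_i-\omega_i)}\Big)^{p}\Big]\le0,$$

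that is,

$$\Big|\sum s_i(\sigma_i-\omega_i)\Big|\le\varepsilon\sum s_i\log\frac{s_i}{z_i^2}.$$

Let $(x',y',z')$ be a second triple, with exponent $\omega'$, and put $\Delta=\omega-\omega'$ on the support of $zz'$. Adding the last inequality for the two triples, we find

$$\Big|\sum s_i\Delta_i\Big|\le2\varepsilon\sum s_i\log\frac{s_i}{|z_iz_i'|}$$

for every probability vector $s$ carried by that support. If $zz'\neq0$, take $s$ proportional to $|zz'|e^{\pm\Delta/2\varepsilon}$. This yields

$$\sum|z_iz_i'|\,e^{\pm\Delta_i/2\varepsilon}\le1.$$

Since $2\varepsilon<1$, convexity gives $|e^t-1|\le2\varepsilon(e^{|t|/2\varepsilon}-1)$. Therefore

$$|\langle x,y'\rangle-\langle z,z'\rangle|\le\sum|z_iz_i'|\,|e^{\Delta_i}-1|\le4\varepsilon.$$

This is also true when $zz'=0$, since both scalar products then vanish.

Now let $\sum_j z^j=0$. By homogeneity, $|\langle\sum_j\chi(z^j),y'\rangle|\le4\varepsilon\sum_j\|z^j\|_2$. As $y'$ may be any unit vector of $E^*$, we conclude that $\delta(\chi)\le4\varepsilon$. ∎

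PROOF OF THEOREM 2. (a) ⇒ (b). By Theorem 1, $X$ satisfies (1.3) and (1.4). Given $n$, apply Lemma 2 with $\varepsilon=1/(2n+2)$ to a suitable $X_R$. On an $n$-dimensional subspace of $X_R$, let $L$ be the linear mapping which agrees with $\psi$ on an Auerbach basis. By (2.1),

$$\|\psi(x)-Lx\|\le\varepsilon(n+1)\|x\|=\|x\|/2.$$

So this subspace is $(4C+1)$-isomorphic to $\ell_2^n$.

(b) ⇒ (c). We may assume that the basis $(e_i)$ is $1$-unconditional. By (1.3), $X$ is reflexive, so the basis is shrinking. Thus every operator of finite rank on $X$ has small norm on the far tails $[e_i]_{i>m}$.

We first use the blocking technique of Johnson and Zippin [3]. Let $J$ be an isomorphic embedding of $X$ into $(\sum F_k)_2$, and let $\eta>0$. Choose alternately $0=m_0<m_1<\cdots$ and $0=l_{-1}=l_0<l_1<\cdots$ so that

$$\|Jx-(\Pi_{l_k}-\Pi_{l_{k-2}})Jx\|\le\eta\,2^{-k}\|x\|\qquad\text{for } x\in E_k=[e_i]_{m_{k-1}<i\le m_k}.$$

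The intervals $(l_{k-2},l_k]$ with $k$ of a fixed parity are disjoint. For small $\eta$, the norm is therefore equivalent to that of the $\ell_2$-sum on the span of the even blocks, and also on the span of the odd blocks. By unconditionality, $X$ is isomorphic to $(\sum E_k)_2$.

Given $n$, take a subspace of finite codimension whose $n$-dimensional subspaces are $C$-isomorphic to $\ell_2^n$. A projection of finite rank with this kernel has small norm on a far tail. Hence the $n$-dimensional subspaces of that tail are $2C$-isomorphic to $\ell_2^n$. Averaging over signs, we see that the tail satisfies (3.1) with $2C$ in place of $C$.

Lemma 3 now renorms all but finitely many $E_k$, with a uniform constant of equivalence and with exponents $p_k\to2$. We give the remaining blocks Euclidean norms, and obtain (c).

(c) ⇒ (d). Replacing $E_1$ by a Euclidean space of dimension one less, we may write $X=\mathbb R\times X_0$, where $X_0=(\sum E_k)_2$ is again as in (c). Let $\chi_k$ be the mappings of Lemma 4, and define $\chi\colon\ell_2\to X_0$ by $\chi((z_k))=(\chi_k(z_k))$.

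The mapping $\chi$ is onto and preserves the norm of every block. In particular, a bounded set is relatively compact if its image is. By Minkowski's inequality,

$$\delta((I-\Pi_n)\chi)\le4\sup_{k>n}(1/p_k-1/2)\qquad(n\geq0),$$

where $\Pi_0=0$. Thus $D(\chi)$ is compact and $\chi$ is admissible.

Lemma 1, (2), gives a convex embedding $B$ of $\mathbb R\times\ell_2$ into $X$ whose range contains $\{(t,x);\ \|x\|\le t\}$. The process $B^{-1}$ is as required in (d).

The implication (d) ⇒ (a) is trivial. ∎

COROLLARY. *Let $1<q_k<\infty$ and $q_k\to2$, and let $n_k$ be positive integers. Then $X=(\sum\ell_{q_k}^{n_k})_2$ has a convex embedding $A$ into $\ell_2$ whose range has an interior point, and every infinite dimensional subspace of $X$ has a convex embedding into $\ell_2$. If $n_k^{|1/q_k-1/2|}$ is unbounded, then there is no continuous linear mapping $L$ for which $\{z-Lx;\ z\in Ax,\ \|x\|\le1\}$ is relatively compact.*

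PROOF. The space $X$ satisfies (c) of Theorem 2, and (1.3) and (1.4) pass to subspaces. This proves the first assertion.

Suppose that $L$ exists. Let $\{x_n\}$ be bounded and $\{Lx_n\}$ convergent. Take an interior point $e$ of $\operatorname{dom}A$ and a small $r>0$. Any sequence $z_n\in A(e+rx_n)$ is relatively compact, so $\{x_n\}$ is relatively compact by (1.1) for $A^{-1}$. Hence $L$ has finite dimensional kernel and closed range, and $X$ is isomorphic to a Hilbert space. The Banach–Mazur distances $n_k^{|1/q_k-1/2|}$ from $\ell_{q_k}^{n_k}$ to $\ell_2^{n_k}$ are then bounded. ∎

Casazza, García and Johnson [2] constructed a subspace without the approximation property in a space of this form. By the Corollary, that subspace has a convex embedding into $\ell_2$.

REMARK 1. Neither condition in Theorem 1 implies the other. The space $(\sum\ell_1^n)_2$ satisfies (1.3) and is not asymptotically Hilbertian, so it fails (1.4).

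The $2$-convexified Tsirelson space is reflexive, has an unconditional basis, is asymptotically Hilbertian and contains no copy of $\ell_2$ (see [13]). Hence it fails (1.3). On the other hand, Lemma 4 and (2.1) give (1.2) in $E$ with constant $1+8R(1/p-1/2)$, for $\|T\|\le1$ and $\|T\|_r\le R$. Applying Lemma 3 to the finite coordinate subspaces of the far tails, we see that this space satisfies (1.4).

REMARK 2. For spaces without an unconditional basis two points remain open. We do not know whether (1.4) can be replaced in Theorem 1 by the condition that $X$ is asymptotically Hilbertian. Nor do we know whether the embedding can always be chosen so that its range has an interior point.
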